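# Approximating Bayesian Networks of Unbounded In-Degree within Ratio ρ Takes Time $2^{\Theta(\rho n)}$ under Clique Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

For a constant $\rho$, a Bayesian network on $n$ vertices with at least $\rho$ times the optimal score can be found in time $2^{\rho n}|I|^{O(1)}$, where $|I|$ is the size of an explicit list of non-negative local scores. We give conditional lower bounds that match this exponent up to a factor independent of $\rho$. Our main theorem turns a $2^{c\rho n}|I|^{O(1)}$-time algorithm for any one constant ratio $\rho$ into a randomised $O(k^{1.89ck})$-time algorithm for constraint satisfaction of any fixed arity, with $k$ variables and domain size $k$. Hence the optimal exponent is $\Theta(\rho n)$ if $k\times k$ Clique needs time $k^{\Omega(k)}$. We obtain the same conclusion if detecting a planted clique in a $\nu$-vertex graph needs time $\nu^{\Omega(\log\nu)}$. If exhaustive search is asymptotically optimal for constraint satisfaction of large arity, the exponent is at least $0.53\rho n$. The hard instances have scores 0 and 1, sublinear but unbounded in-degree, and subexponential but superpolynomial size.

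**Keywords:** Bayesian Network Structure Learning, Exponential-Time Approximation, Hardness of Approximation.

## 1. Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG) on its variables. In score-based structure learning, every possible parent set of a vertex receives a local score, and one seeks the DAG with the largest total. This problem is NP-hard (Chickering, 1996), and dynamic programming solves it in roughly $2^n$ steps (Silander and Myllymäki, 2006).

Approximation reduces this cost. Ziegler (2008) achieves ratio $1/d$ in polynomial time for in-degree $d$. With no bound on the in-degree, Kundu, Parviainen and Saurabh (2024) achieve any fixed rational ratio $\rho$ in time $(|I|+2^{\rho n})n^{O(1)}$. Their algorithm optimises over only a $\rho$-fraction of the vertices at a time. We ask whether the resulting linear relation between quality and exponent is inherent in the problem.

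Earlier work gives reasons for doubt. Independent Set is a special case of structure learning: give each vertex score 1 for taking its neighbourhood as its parent set. For small $\rho$, Chalermsook et al. (2013) derived a lower bound of $2^{n^{1-\varepsilon}\rho^{1+\varepsilon}}$ for this special case from the Exponential Time Hypothesis (ETH). That bound is subexponential, and Bansal et al. (2017) improved the exponent $\rho n$ by a factor of almost $\log^2(1/\rho)$. Recent preprints refute ETH itself (OpenAI, 2026; Claude, 2026; Gaspers, 2026), and they imply that Independent Set can be solved exactly in time $2^{o(n)}$ (Kundu et al., 2026). Tight bounds for exponential-time approximation are known in oracle models (Esmer et al., 2022), but these do not constrain an algorithm that reads the whole input.

We show that the linear relation is inherent, under hypotheses that the new satisfiability algorithms are not known to refute. There are two reductions.

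The first is short and starts from the planted clique problem (Theorem 3). It produces instances of in-degree $O(\sqrt n)$ and size $2^{O(\sqrt n)}$.

The second is our main result (Theorem 7). It starts from worst-case constraint satisfaction, with no gap and no sparsity assumption. An instance whose solutions have $N$ bits becomes $2^{o(N)}$ learning instances, each with about $(e\ln 2)N/\rho$ vertices. We require only that the number of variables is at least a fixed power of the number of bits per variable. The hard instances have scores 0 and 1. For such scores, a simple sampling algorithm matches the constant $e\ln 2$ as $\rho\to0$ (Observation 9).

The main obstacle is to create a gap without lengthening the solution. Probabilistically checkable proofs with sublinear query complexity can have length linear in the size of a circuit (Ben-Sasson et al., 2016), but a circuit that checks a dense instance is much larger than $N$. Proofs approaching the witness length are known when interaction is allowed (Ron-Zewi and Rothblum, 2020). We test the solution itself, without interaction, after guessing $o(N)$ bits of advice. The test reads $o(N)$ bits. It remains sound when each position offers a short list of values, which is the form of soundness that structure learning requires.

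Several ingredients come from elsewhere. Checking a guessed polynomial at a random point follows Aaronson and Wigderson (2009) and Abboud et al. (2017). The decomposition of a Kronecker product into a low-rank and a sparse matrix follows Alman and Williams (2017) and Alman (2021). Our treatment of lists uses the subspace designs of Guruswami and Kopparty (2016), with ideas from Gopalan et al. (2011) and Kopparty et al. (2018). The encoding into a network is a variant of the filter of Bloom (1970).

As an example, take $\rho=1/2$. The algorithm of Kundu et al. (2024) then takes time about $1.42^n$. Under the strongest of our three hypotheses, time $1.2^n|I|^{O(1)}$ is impossible.

## 2. Preliminaries

### 2.1. Notation

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The parent set of $v$ in a DAG $D$ is $Pa_v^D$. An event holds *with high probability* if its probability tends to 1. Algorithms may be randomised and must succeed with probability at least $2/3$.

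### 2.2. Bayesian Network Structure Learning (BNSL)

> **BNSL**
> **Input:** A set $V$ of $n$ vertices and local scores $f_v:2^{V\setminus\{v\}}\to\mathbb R_{\ge0}$ for $v\in V$.
> **Question:** Which DAG $D$ on $V$ maximises $\sum_{v\in V}f_v(Pa^D_v)$?

**Input Representation.** We use the non-zero representation (Ordyniak and Szeider, 2013), in which a parent set that is not listed has score 0. The input size is $|I|$ and the optimal score is $\mathrm{OPT}$. The *in-degree* of an instance is the largest size of a listed parent set. An instance is *binary* if all scores are 0 or 1.

For constants $\rho\in(0,1]$ and $c>0$, a *$(\rho,c)$-algorithm* finds a DAG of score at least $\rho\cdot\mathrm{OPT}$ on every binary instance in time $2^{c\rho n}|I|^{O(1)}$. The degree of the polynomial may depend on $\rho$. The algorithm of Kundu et al. (2024) is a $(\rho,1)$-algorithm for every rational $\rho$.

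### 2.3. Complexity Hypotheses

> **$t$-CSP**
> **Input:** $k$ variables with domain $\{0,1\}^b$, and at most one constraint, given as a table, for each $t$-tuple of distinct variables.
> **Question:** Does some assignment satisfy all constraints?

Exhaustive search examines $2^{kb}$ assignments. In $k\times k$ Clique (Lokshtanov et al., 2018), a graph has $k$ classes of $k$ vertices, and we seek a clique with one vertex from each class. This is a 2-CSP with $b=\lceil\log k\rceil$.

Our reductions are unconditional. To read them as lower bounds, we use one of the following hypotheses.

- **(H1)** For some $\sigma>0$, $k\times k$ Clique has no $O(k^{\sigma k})$-time algorithm.
- **(H2)** For some $\sigma>0$ and $\beta\in(0,1/2)$, no $O(\nu^{\sigma\log\nu})$-time algorithm distinguishes $G(\nu,1/2)$ from $G(\nu,1/2)$ with a clique planted on $\lceil\nu^\beta\rceil$ random vertices.
- **(H3)** For every $\sigma<1$ there is a $t$ such that $t$-CSP with $b=\lceil\log k\rceil$ has no $O(2^{\sigma kb})$-time algorithm.

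Molter (2026) explains why direct encodings into the new satisfiability algorithms do not refute (H1). Hypothesis (H2) is a form of the Strongish Planted Clique Hypothesis of Manurangsi et al. (2021). We formulate (H3) only to obtain an explicit constant. Exhaustive search can be beaten for hypercliques (Alman et al., 2026), but we know of no saving in the exponent that is independent of the arity.

## 3. From local tests to BNSL

### 3.1. Test Systems

A *test system* consists of $m$ *cells*, an alphabet $\Sigma$, and a probability distribution on *tests*. A test reads at most $w$ cells and accepts some of the assignments to them. A *list assignment* gives each cell $i$ a set $\mathcal L_i\subseteq\Sigma$, and its *size* is $\sum_i|\mathcal L_i|$. It *passes* a test if the test accepts some assignment drawn from the lists. Different tests may use different elements of a list.

The system is *complete* if some $x\in\Sigma^m$ is accepted by every test. It is *$(L,\eta)$-sound* if every list assignment of size at most $Lm$ passes a random test with probability at most $\eta$.

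### 3.2. Reduction to BNSL

We represent each value of each cell by a random block of vertices. A vertex can use the value if the whole block precedes it.

**Algorithm 1** (Input: a test system and an integer $n\ge m\ln|\Sigma|$.)

1. Create a set $V$ of $n$ vertices.
2. For each cell $i$ and each $a\in\Sigma$, form a block $B_{i,a}$ by including each vertex independently with probability $1/m$.
3. Draw an independent test for each $v\in V$. For each assignment $(a_i)$ that this test accepts, let $P=\bigcup_iB_{i,a_i}$, where $i$ ranges over the cells read. If $v\notin P$, set $f_v(P)=1$.
4. Give all other parent sets score 0.

The instance has size at most $|\Sigma|^wn^{O(1)}$.

**Lemma 1** *For every $\varepsilon\in(0,1)$ there are constants $L$ and $\eta>0$ such that the following hold with high probability as $m,|\Sigma|\to\infty$.*

*(a) The in-degree is at most $6w(n/m+\ln m)$.*

*(b) If the system is complete, then $\mathrm{OPT}\ge(1/e-\varepsilon)n$.*

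*(c) If the system is $(L,\eta)$-sound, then $\mathrm{OPT}\le m\ln|\Sigma|+3\varepsilon n$.*

**Proof** **In-degree.** Let $y=n/m+\ln m$, so that $y\ge\ln(m|\Sigma|)$. By the Chernoff bound, a block has more than $6y$ vertices with probability at most $2^{-6y}$. There are at most $e^y$ blocks, and each listed parent set is a union of at most $w$ of them.

**Completeness.** Let $x$ be accepted by every test, and put $B=\bigcup_iB_{i,x_i}$. Every vertex outside $B$ has a parent set of score 1 inside $B$. Choosing these sets, and giving the vertices of $B$ no parents, yields a DAG. Vertices lie outside $B$ independently with probability $(1-1/m)^m\to1/e$. This proves (b).

**Soundness.** Set
$$L=\lceil3/\varepsilon\rceil,\qquad \eta=e^{-(L+1)/\varepsilon},\qquad r=\lceil m\ln|\Sigma|+\varepsilon n\rceil .$$
The number of list assignments of size at most $Lm$ is at most $(e|\Sigma|/L)^{Lm}\le|\Sigma|^{Lm}$. We apply two union bounds.

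First, a fixed set of $r$ vertices avoids $Lm$ fixed blocks with probability $(1-1/m)^{Lmr}\le e^{-Lr}$. Thus the probability that some set of $r$ vertices avoids some $Lm$ blocks is at most
$$2^n|\Sigma|^{Lm}e^{-Lr}\le2^ne^{-L\varepsilon n}=o(1).$$

Second, the probability that some list assignment of size at most $Lm$ passes the tests of at least $\varepsilon n$ vertices is at most
$$|\Sigma|^{Lm}\,2^n\eta^{\varepsilon n}\le e^{Ln}2^ne^{-(L+1)n}=o(1).$$

Suppose that neither event occurs and that some DAG has score at least $r+\varepsilon n$. In a topological order, let $U$ be the last $r$ vertices of score 1. Define $\mathcal L_i=\{a:B_{i,a}\cap U=\emptyset\}$. This list assignment has size less than $Lm$. Every other vertex of score 1 has its parents outside $U$, so the lists pass its test. There are at least $\varepsilon n$ such vertices, a contradiction. Hence $\mathrm{OPT}<r+\varepsilon n$, which gives (c) for large $n$. ■

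**Lemma 2** *Suppose that a $(\rho,c)$-algorithm exists, and let $\sigma>c\,e\ln2$. There are constants $L$ and $\eta>0$ with the following property. Consider test systems with $m,|\Sigma|\to\infty$ and $w=o(m)$, whose tests can be sampled and evaluated in time $|\Sigma|^{o(m)}$. Complete systems can be distinguished from $(L,\eta)$-sound ones in time $O(|\Sigma|^{\sigma m})$, with error probability at most $|\Sigma|^{-m}$.*

**Proof** Choose $\theta>1$ with $\theta c\,e\ln2<\sigma$, and then $\varepsilon>0$ with
$$\rho\Big(\frac1e-\varepsilon\Big)>\frac{\rho}{\theta e}+3\varepsilon .$$
Take $L$ and $\eta$ from Lemma 1. Run Algorithm 1 with $n=\lceil\theta e\,m\ln|\Sigma|/\rho\rceil$, and apply the approximation algorithm to the result.

For a complete system, the score returned is at least $\rho(1/e-\varepsilon)n$ with probability at least $2/3-o(1)$. For a sound system, with high probability no DAG reaches this score. One run takes time $2^{c\rho n}|\Sigma|^{o(m)}=|\Sigma|^{(\theta ce\ln2+o(1))m}$. A majority vote over $O(m\log|\Sigma|)$ independent runs gives the stated error. ■

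### 3.3. Lower Bound from Planted Clique

**Theorem 3** *Suppose that a $(\rho,c)$-algorithm exists for some $\rho\in(0,1]$. Then, for every fixed $\beta\in(0,1/2)$, a planted clique of size $\lceil\nu^\beta\rceil$ in $G(\nu,1/2)$ can be detected in time $O(\nu^{Cc\log\nu})$, where $C$ is an absolute constant. The algorithm is needed only on instances of in-degree $O(\sqrt n)$ and size $2^{O(\sqrt n)}$.*

**Proof** Take $L$ and $\eta$ from Lemma 2 with $\sigma=2c$. Let $h=\lceil100\ln\nu\rceil$ and $m=32h$. Split the vertices of the graph into $m$ nearly equal classes, one per cell, and let $\Sigma$ be the vertex set. A test draws $w$ cells independently and uniformly, for a constant $w$ chosen below. It accepts if each value lies in the class of its cell and the values of distinct cells are adjacent.

**Completeness.** With high probability the planted clique meets every class, and then the system is complete.

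**Soundness.** With high probability, $G(\nu,1/2)$ has the following property: for every set $U$ of at least $8h$ vertices, fewer than $h$ vertices have more than $3|U|/4$ neighbours in $U$. Indeed, a set $J$ of $h$ such vertices sends more than $5h|U|/8$ edges to $U\setminus J$. By Hoeffding's inequality this has probability at most $e^{-h|U|/32}\le\nu^{-3|U|}$, and there are at most $\nu^{2|U|}$ pairs $(U,J)$ for each size of $U$.

Assume this property and fix a list assignment of size at most $Lm$. Discard values outside their own class, and let $U_0$ be the union of the lists. We count ordered $w$-cliques in $U_0$ by adding one vertex at a time. Let $U$ be the common neighbourhood in $U_0$ of the vertices chosen so far.

Call a step *shrinking* if $|U|\ge8h$ and the new vertex has at most $3|U|/4$ neighbours in $U$. A clique has at most $j=1+\log_{4/3}(4L)$ shrinking steps. A shrinking step has at most $Lm$ options, and any other step has at most $8h=m/4$. So there are at most $2^w(m/4)^w(4L)^j$ ordered cliques.

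The drawn cells are distinct with high probability, and an ordered clique determines its sequence of cells. The lists therefore pass with probability at most $2^{-w}(4L)^j+o(1)$. This is below $\eta$ for a sufficiently large constant $w$.

**Running Time.** Lemma 2 gives time $O(\nu^{2cm})$. Since $n=\Theta(\log^2\nu)$, the instances have size $\nu^{O(1)}=2^{O(\sqrt n)}$. Their in-degree is $O(\sqrt n)$ by Lemma 1(a). ■

## 4. Lower bound from worst-case constraint satisfaction

An unsatisfiable instance may have an assignment that violates only one constraint, so sampling constraints is no longer enough. We arrange the assignment as a table and express all constraints as identities for a polynomial extension of its rows. A value of this extension depends on all rows. We choose the evaluation points so that this dependence splits into a low-rank part, which we guess, and a sparse part, which we read.

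Throughout this section, $\mathbb F$ is a field of odd prime order $p$.

### 4.1. Evaluation Points

Let $K=2^\kappa$ and $Z_0=\{-1,1\}^\kappa\subseteq\mathbb F^\kappa$. For $u\in Z_0$, define $\chi_u(z)=\prod_{i=1}^\kappa(1+u_iz_i)/2$. On $Z_0$, this is the indicator of $u$.

**Lemma 4** *Let $\Delta\ge\kappa$ be an integer and let $p>K(2\Delta+1)+\kappa$. In time polynomial in $p$, one can construct a set $Z\subseteq\mathbb F^\kappa$ of size $2\Delta K$ and matrices $E',E''$ with the following properties.*

*(a) Let $Q$ be a polynomial in $t$ blocks of $\kappa$ variables, with total degree at most $\Delta$ in each block. If $Q$ is non-zero somewhere on $Z_0^t$, then it is non-zero on at least a $2^{-t}$ fraction of $Z^t$.*

*(b) The matrix $E=(\chi_u(z))_{z\in Z,u\in Z_0}$ equals $E'+E''$. The rank of $E'$ is at most $6\Delta K^{0.98}$, and each row of $E''$ has at most $K^{0.98}$ non-zero entries.*

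**Proof** Classify each $\tau\in\mathbb F\setminus\{1,\dots,\kappa\}$ by which of $\tau-1,\dots,\tau-\kappa$ are squares. There are at most $K$ classes, so one contains distinct elements $\tau_0,\dots,\tau_{2\Delta}$. Put
$$g_i(\tau)=\frac{\tau-i}{\tau_0-i},\qquad Z_j=\{z\in\mathbb F^\kappa:z_i^2=g_i(\tau_j)\text{ for all }i\}.$$
Every $g_i(\tau_j)$ is a non-zero square, so $Z_j$ is a product of $\kappa$ two-element sets. These sets are pairwise disjoint, and $Z_0$ is the set defined above. Let $Z=Z_1\cup\dots\cup Z_{2\Delta}$.

**Part (a).** First let $t=1$. Treat $\tau$ as an indeterminate and consider the ring
$$A=\mathbb F[\tau,z_1,\dots,z_\kappa]\big/\big(z_1^2-g_1(\tau),\dots,z_\kappa^2-g_\kappa(\tau)\big).$$
It is a free $\mathbb F[\tau]$-module with the $K$ multilinear monomials as a basis. The $g_i$ have distinct roots, so no product of a non-empty subset of them is a square in $\mathbb F(\tau)$. Adjoining their square roots therefore gives a field of degree $K$ over $\mathbb F(\tau)$, and $A$ embeds in this field.

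The element $Q$ is non-zero in $A$, as evaluation at $\tau_0$ and a suitable point of $Z_0$ shows. Hence multiplication by $Q$ is given by a $K\times K$ matrix $M(\tau)$ with non-zero determinant. Its entries have degree at most $(\Delta+\kappa)/2\le\Delta$, so the determinant has degree at most $K\Delta$.

The quotient $A/(\tau-\tau_j)$ is the ring of functions on $Z_j$. Thus the corank of $M(\tau_j)$ is the number of zeros of $Q$ in $Z_j$. The determinant vanishes at $\tau_j$ to at least this order. It follows that $Q$ has at most $K\Delta=|Z|/2$ zeros in $Z$.

For general $t$, start from a point of $Z_0^t$ where $Q$ is non-zero, and replace its blocks one at a time by random points of $Z$. Each replacement keeps the value non-zero with probability at least $1/2$.

**Part (b).** The rows of $E$ indexed by $Z_j$ form a Kronecker product of $\kappa$ invertible $2\times2$ matrices. After a possible exchange of its rows, each factor is a lower triangular matrix times an upper triangular one. We can therefore index the rows and columns of the product by subsets $x,y\subseteq\{1,\dots,\kappa\}$ so that its entries have the form
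$$\sum_{S\subseteq x\cap y}\Lambda(x,S)\,\Lambda'(S,y).$$
Here $\Lambda(x,S)=0$ unless $S\subseteq x$, and $\Lambda'(S,y)=0$ unless $S\subseteq y$.

The binary entropy of $0.4$ is below $0.98$. Hence at most $K^{0.98}$ subsets have size at most $0.4\kappa$, and equally few have size at least $0.6\kappa$.

Put into $E''$ the terms with $|S|>0.4\kappa$ and $|x|,|y|<0.6\kappa$. Such a term requires the symmetric difference of $x$ and $y$ to have size below $0.4\kappa$, which gives the sparsity bound. Every remaining term has a small $S$, a large $x$, or a large $y$. These terms form a matrix of rank at most $3K^{0.98}$. Summing over the $2\Delta$ sets $Z_j$ gives the rank bound. ■

### 4.2. Codes and Lists

Let $K\ge4$, $0<\delta\le1/2$ and $Ks<p$, and let $\gamma$ generate $\mathbb F^*$. The *folded Reed–Solomon code* $\mathcal C\subseteq(\mathbb F^s)^K$ has a codeword for each polynomial $f$ of degree less than $d=\lfloor(1-\delta)Ks\rfloor$. Its $j$-th position holds $(f(\gamma^{(j-1)s}),\dots,f(\gamma^{js-1}))$. The code has dimension $d$.

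For a subspace $W\subseteq\mathcal C$, let $W_j$ consist of its words that are zero in position $j$. Guruswami and Kopparty (2016) proved that if $r=\dim W\le s$, then
$$\sum_{j=1}^K\dim W_j\le\frac{r(d-1)}{s-r+1}.$$
For $r\le\delta s/2$, this implies
$$\frac1K\sum_{j=1}^K\dim W_j\le(1-\delta/2)\,r.\tag{1}$$

**Lemma 5** *(a) Suppose that the $K$ positions have lists of total size $\lambda K$, where $2\lambda/\delta+1\le\delta s/2$. Then the codewords drawn from the lists span a space of dimension at most $2\lambda/\delta$.*

*(b) Let $W\subseteq\mathcal C$ have dimension at most $\delta s/2$. Restriction to $a$ independent random positions is injective on $W$ with probability at least $1-se^{-\delta a/2}$.*

**Proof** For (a), suppose that $r=\lfloor2\lambda/\delta\rfloor+1$ of these codewords are independent, and let $W$ be their span. The projection of $W$ to position $j$ is spanned by elements of the $j$-th list. Thus $\sum_j(r-\dim W_j)\le\lambda K$. By (1), this sum is at least $\delta rK/2>\lambda K$, a contradiction.

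For (b), apply (1) to the kernel of the restriction as positions are added. Each position multiplies its expected dimension by at most $1-\delta/2$. Markov's inequality finishes the proof. ■

### 4.3. Test Systems for $t$-CSP

Fix $t\ge2$, and consider a $t$-CSP instance with $k\ge b^{500t}$. Let $N=kb$, and let $K=2^\kappa$ be the least power of two with $K\ge N^{1/(5t)}$. Then $b\le K^{0.01}$. We add unconstrained variables so that $K^2$ divides $k$. This increases $N$ by a factor $1+o(1)$, and we write $N$ for the new value. Set
$$s=N/K^2,\qquad \ell=Ks,\qquad \delta=1/\log^2N,\qquad \Delta=(b+1)\kappa .$$
Choose a prime $p$ with $N^t<p\le2N^t$. For large $N$, Sections 4.1 and 4.2 apply with these parameters.

**Tables.** A *table* is a $K\times K$ array with entries in $\mathbb F^s$, whose rows are indexed by $Z_0$. We also view it as a $K\times\ell$ matrix over $\mathbb F$. A *column* always means a column of the array, which is a $K\times s$ matrix. We call a table, row or column *Boolean* if all its field entries are 0 or 1.

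We place $k/K$ variables in each row, so that assignments correspond to Boolean tables. Our test systems will have the $m=K^2$ array positions as cells, and $\Sigma=\{0,1\}^s$.

For a table $X$ with rows $X_u$, let $\widehat X(z)=\sum_u\chi_u(z)X_u$. For $z\in Z$, this is row $z$ of $EX$.

**Polynomials.** Let $\mathbf u=(u_1,\dots,u_t)\in Z_0^t$. A constraint has *type* $\mathbf u$ if its $i$-th variable lies in row $u_i$ for each $i$. Write its violation indicator as a multilinear polynomial in its $tb$ bits, taking the bits of the $i$-th variable from their positions in a formal row $y^i\in\mathbb F^\ell$. Let $\varphi_{\mathbf u}(y^1,\dots,y^t)$ be the sum of these polynomials over all constraints of type $\mathbf u$. With $h=\lceil K^{3/4}\rceil s$, also put
$$\psi(y)=\Big(\sum_{i=1}^\ell i^{\,j}\,(y_i^2-y_i)\Big)_{0\le j<h}.$$
For a table $X$, define
$$\Psi_X(z)=\psi(\widehat X(z)),\qquad
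\Phi_X(z^1,\dots,z^t)=\sum_{\mathbf u\in Z_0^t}\Big(\prod_{i=1}^t\chi_{u_i}(z^i)\Big)\,\varphi_{\mathbf u}\big(\widehat X(z^1),\dots,\widehat X(z^t)\big).\tag{2}$$
These polynomials have degree at most $\Delta$ in each block. They have the following property.

> **(★)** A table $X$ with at most $K^{3/4}$ non-Boolean columns is a satisfying assignment if and only if $\Psi_X$ vanishes on $Z_0$ and $\Phi_X$ vanishes on $Z_0^t$.

Indeed, each row of such a table has at most $h$ non-Boolean entries. Since Vandermonde matrices are invertible, $\Psi_X(u)=\psi(X_u)$ is zero exactly when $X_u$ is Boolean. For a Boolean table, $\Phi_X(\mathbf u)$ counts the violated constraints of type $\mathbf u$, and this count is less than $p$.

**Advice.** Let $R$ be a matrix with $K$ columns whose rows are a basis of the row space of $E'$, together with the $\lceil\delta K\rceil$ rows of a Vandermonde matrix on $K$ distinct points. Every non-zero vector in the kernel of $R$ has more than $\delta K$ non-zero entries.

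Call a row *valid* if it belongs to $\mathcal C$. Call a column *valid* if it belongs to $\mathcal C$ and is annihilated by $R$. The tables whose rows and columns are all valid form a subspace $\mathcal V$ of codimension at most
$$2K(\delta\ell+1)+\ell\,(6\Delta K^{0.98}+\delta K+1)=O(\delta N).$$

An *advice* is a triple $(X^0,\Psi,\Phi)$ such that:

- $X^0$ is a table in a fixed complement of $\mathcal V$;
- each coordinate of $\Psi:Z\to\mathbb F^h$ is the restriction of a polynomial of degree at most $\Delta$ that vanishes on $Z_0$;
- $\Phi:Z^t\to\mathbb F$ is the restriction of a polynomial, of degree at most $\Delta$ in each block, that vanishes on $Z_0^t$.

Each advice defines one test system, whose random test is as follows.

**Algorithm 2** (A test on a Boolean table $X$.)

1. Choose independently and uniformly $a=\lceil\log^4N\rceil$ *reference columns*, $\lceil K^{1/3}\rceil$ *extra columns*, $\lceil K^{1/2}\rceil$ *sample rows*, and $\lceil K^{0.01}\rceil$ tuples in $Z^t$.
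2. Read the chosen rows and columns. Also read each row $u$ with $E''(z,u)\ne0$ for some component $z$ of a chosen tuple.
3. Reject unless all these rows and columns are valid in $X-X^0$.
4. For each chosen tuple $(z^1,\dots,z^t)$, evaluate the expressions (2) for $\Psi_X(z^1)$ and $\Phi_X(z^1,\dots,z^t)$, using row $z^i$ of $E'X^0+E''X$ in place of $\widehat X(z^i)$. Reject unless the results equal $\Psi(z^1)$ and $\Phi(z^1,\dots,z^t)$.
5. Accept.

**Lemma 6** *There are $2^{o(N)}$ advice triples, and they can be listed in time $2^{o(N)}$. Each test reads $O(K^{1.99})$ cells and can be sampled and evaluated in time $2^{o(N)}$. If the instance is satisfiable, then some advice gives a complete system. If it is unsatisfiable, then for all fixed $L$ and $\eta>0$ and all sufficiently large $N$, every advice gives an $(L,\eta)$-sound system.*

**Proof** **Size.** We have $\Delta=O(K^{0.01}\log N)$ and $|Z|\le K^2$. An advice is described by
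$$O(\delta N)+|Z|h+|Z|^t=O\big(\delta N+\Delta NK^{-1/4}+N^{2/5}\big)=O(\delta N)$$
field elements, that is, by $O(N/\log N)$ bits. The conditions on $\Psi$ and $\Phi$ can be checked by linear algebra in $2^{O(\log^2N)}$ unknowns. By Lemma 4(b), a test reads $O(K^{0.99})$ rows and columns. The polynomials $\varphi_{\mathbf u}$ have at most $k^t2^{tb}=2^{o(N)}$ terms in total.

**Completeness.** Let $X$ be a satisfying assignment. Choose $X^0$ with $X-X^0\in\mathcal V$, and let $\Psi$ and $\Phi$ be the restrictions of $\Psi_X$ and $\Phi_X$. By (★), this is an advice. Step 3 never rejects. Since $E'X=E'X^0$, Step 4 uses the true values $\widehat X(z^i)$ and does not reject either.

**Soundness.** Let the instance be unsatisfiable. Fix an advice and a list assignment of size at most $LK^2$. From each list element, subtract the corresponding cell of $X^0$. A *candidate* for a row or column is a valid row or column drawn from these shifted lists.

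Let $\lambda_jK$ be the total size of the lists in column $j$. The average of the $\lambda_j$ is at most $L$. Since $s=\Omega(K^8)$, Lemma 5(a) applies to every row and column. It has two consequences:

- column $j$ has at most $p^{2\lambda_j/\delta}$ candidates;
- the candidates of all rows together span a space $W\subseteq\mathcal C$ of dimension at most $2LK/\delta$.

We expose the choices of Step 1 in four stages. All probability estimates are uniform in the advice and the lists.

*Reference columns.* By Lemma 5(b), with high probability restriction to these columns is injective on $W$. By Markov's inequality, with high probability their values $\lambda_j$ sum to at most $a\log N$. Assume both. There are then at most $2^{O(\log^8N)}$ ways to select a candidate for every reference column. We view a selection $\alpha$ as a $K\times as$ matrix, so that $R\alpha=0$.

Fix a linear map $\iota:\mathbb F^{as}\to\mathbb F^\ell$ that recovers each word of $W$ from its restriction. Let $Y^\alpha$ be the table obtained by applying $\iota$ to every row of $\alpha$, and put $X^\alpha=X^0+Y^\alpha$. By construction,
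$$RY^\alpha=0,\quad\text{and every candidate for row }u\text{ that agrees with }\alpha\text{ equals }Y^\alpha_u.\tag{3}$$
The tables $X^\alpha$ do not depend on the remaining random choices.

*Extra columns.* A fixed set of more than $K^{3/4}$ columns contains no extra column with probability at most $\exp(-K^{1/12})$. A union bound over $\alpha$ shows that, with high probability:

> (i) If $X^\alpha$ is Boolean on the extra columns, then it has at most $K^{3/4}$ non-Boolean columns.

Let $\alpha'$ denote a selection of candidates for the extra columns. By Markov's inequality again, with high probability there are at most $2^{O(K^{1/3}\log^4N)}$ pairs $(\alpha,\alpha')$.

*Sample rows.* Call a row *bad* for $(\alpha,\alpha')$ if none of its candidates agrees with both selections. A fixed set of more than $\delta K$ rows contains no sample row with probability at most $\exp(-\delta K^{1/2})$. A union bound over the pairs shows that, with high probability:

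> (ii) If no sample row is bad for $(\alpha,\alpha')$, then at most $\delta K$ rows are bad for it.

*Tuples.* Suppose that $X^\alpha$ has at most $K^{3/4}$ non-Boolean columns. By (★), either $\Psi_{X^\alpha}$ is non-zero somewhere on $Z_0$, or $\Phi_{X^\alpha}$ is non-zero somewhere on $Z_0^t$. The polynomials defining the advice vanish on these sets. Applying Lemma 4(a) to the difference, we see that a random tuple reveals a disagreement with probability at least $2^{-t}$. There are $\lceil K^{0.01}\rceil$ tuples, so a union bound over $\alpha$ shows that, with high probability:

> (iii) If $X^\alpha$ has at most $K^{3/4}$ non-Boolean columns, then $(\Psi_{X^\alpha},\Phi_{X^\alpha})$ disagrees with the advice at some chosen tuple.

Assume all these events, and suppose that the test accepts an assignment drawn from the lists. By Step 3, its shifted columns define selections $\alpha$ and $\alpha'$, and each shifted row that was read is a candidate agreeing with both.

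By (ii) and (3), on each extra column the selection $\alpha'$ differs from $Y^\alpha$ in at most $\delta K$ rows. Both are annihilated by $R$, so they are equal on that column. The original lists contain only Boolean values, so $X^\alpha$ is Boolean on the extra columns. By (i), it has at most $K^{3/4}$ non-Boolean columns.

Finally, (3) shows that every row read is a row of $X^\alpha$ and that $E'X^0=E'X^\alpha$. Step 4 therefore evaluates $\Psi_{X^\alpha}$ and $\Phi_{X^\alpha}$ correctly. By (iii) it rejects, a contradiction. Hence the lists pass with probability $o(1)$. ■

### 4.4. The Trade-Off

We can now combine the test systems with the reduction of Section 3.

**Theorem 7** *Suppose that a $(\rho,c)$-algorithm exists for some $\rho\in(0,1]$. Then, for every fixed $t\ge2$ and $\sigma>c\,e\ln2$, instances of $t$-CSP with $k\ge b^{500t}$ can be solved in randomised time $O(2^{\sigma kb})$. The algorithm is needed only on instances of in-degree $O(n^{1-1/(500t)})$ and size $2^{O(n^{1-1/(500t)})}$.*

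**Proof** **Correctness.** Choose $\sigma'$ with $c\,e\ln2<\sigma'<\sigma$, and take $L$ and $\eta$ from Lemma 2 for $\sigma'$. Apply the procedure of Lemma 2 to each test system of Lemma 6. Answer yes if some system is reported complete. Since $|\Sigma|^m=2^N$, the total error probability is at most $2^{o(N)}2^{-N}$.

**Running Time.** The total time is $2^{\sigma'N+o(N)}=O(2^{\sigma kb})$. The learning instances have $n=\Theta(N)$ vertices, and $w/m=O(K^{-0.01})=O(n^{-1/(500t)})$. This gives the bound on their size and, by Lemma 1(a), the bound on their in-degree. ■

**Corollary 8** *(a) If (H1) or (H2) holds, then there is a constant $c_0>0$ such that no $(\rho,c_0)$-algorithm exists for any $\rho\in(0,1]$.*

*(b) If (H3) holds, then no $(\rho,c)$-algorithm exists for any $\rho\in(0,1]$ and $c<1/(e\ln2)=0.5307\ldots$*

**Proof** For $b=\lceil\log k\rceil$ and large $k$, we have $k\ge b^{500t}$ and $2^{kb}=k^{(1+o(1))k}$. The claims under (H1) and (H3) therefore follow from Theorem 7. The claim under (H2) follows from Theorem 3. In both theorems, the exponent of the resulting algorithm is independent of $\rho$. ■

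For binary instances and small $\rho$, the constant in (b) cannot be increased. The following is a maximisation version of the approximate exhaustive search of Esmer et al. (2022).

**Observation 9** *For every $\rho\in(0,1)$ there is a $(\rho,c)$-algorithm with $c=1/((1-\rho)\,e\ln2)$.*

**Proof** Call $S\subseteq V$ *feasible* if some DAG gives score 1 to all its vertices. Subsets of feasible sets are feasible. To test feasibility, place $V\setminus S$ first, and repeatedly add any vertex of $S$ that has a parent set of score 1 among the vertices already placed.

Try each possible value $u\ge1$ of $\mathrm{OPT}$, and put $x=(1-\rho)u/n$. For the correct $u$, a random set of $\lceil\rho u\rceil$ vertices lies in a fixed largest feasible set with probability at least $x^{\rho u+1}$. Since $x\ln(1/x)\le1/e$, it suffices to test $e^{\rho n/(e(1-\rho))}n^{O(1)}$ random sets. ■

## 5. Conclusion

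Under either of two clique hypotheses, approximating BNSL within a constant ratio $\rho$ requires an exponent of order $\rho n$, which is the order attained by Kundu, Parviainen and Saurabh. Under (H3), their exponent is within a factor 1.89 of optimal for every ratio. Under the same hypothesis, the optimal exponent for binary instances is $(1+O(\rho))\rho n/(e\ln2)$ as $\rho\to0$.

Our instances list superpolynomially many parent sets, and their scores are not derived from data. The results therefore do not cover bounded in-degree, inputs of polynomial size, or particular statistical scores. We also leave open whether (H1) can be replaced by the assumption that $k$-Clique has no $f(k)\nu^{o(k)}$-time algorithm on $\nu$-vertex graphs.
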